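# The Price of Guarding against Persistent Noise in Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental-variable imitation learning guards against noise that persists for $H$ steps by conditioning on a state $H$ steps old. Its guarantee degrades with an ill-posedness constant $\kappa$. We ask how much of this degradation is necessary. We fix a stationary demonstrator with deterministic dynamics, bounded scalar actions, moving-sum noise of fixed memory, a $D$-dimensional linear policy class, and a two-sided Doeblin mixing condition. We count the samples needed to *certify* its policy to fixed accuracy against all noise of persistence $H$, up to polynomial factors as $H$ grows.

Let $1>\lambda_2\ge\dots\ge\lambda_D>0$ be the leading eigenvalue moduli of the closed loop. Certificates based on conditional moment restrictions need at least $\lambda_D^{-2H}$ samples. Every certificate needs at least $\lambda_2^{-2H}$, and an independence test attains this rate under an explicit visibility condition. In a three-state example, the first cost exceeds $100^H$ and the second is below $1.24^H$.

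## 1. Introduction

When noise in an expert's actions is correlated over time, regressing actions on states gives a biased policy. Swamy et al. (2022) remove the bias by using a past state as an instrument. Their guarantees for `DoubIL` and `ResiduIL` are proportional to a constant $\kappa$ that measures the weakness of this instrument, and they argue that $\kappa$ grows as the learner reaches further back.

A learner seldom knows how far back is far enough. The gusts in a pilot's flight logs may last two steps, while the engineer can only promise that they last at most twenty. A trustworthy estimate must then hold up against every wind of persistence twenty. What does this caution cost, and could a better algorithm pay less than $\kappa$?

The answer depends on the modes of the closed loop. A mode with eigenvalue modulus $\lambda$ carries a signal of size about $\lambda^H$ across $H$ steps. A conditional moment restriction extracts one linear equation from each mode, so $D$ unknown parameters require $D$ modes. But the causal model says more: the whole distribution of the noise is independent of the distant past. ***Independence yields many equations per mode, so the slowest mode alone can reveal the policy, and no certificate can outlast that mode.***

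We make three contributions. The sample bounds concern policy recovery on a fixed stationary instance satisfying the assumptions of Sec. 3 and Sec. 4. They hold up to polynomial factors as $H\to\infty$.

**1. We show how to delete modes from a Markov chain.** Under our mixing condition, all modes of modulus at most $\lambda$ can be removed exactly beyond lag $H$, at a relative entropy cost of $\lambda^{2H}$ per step. The new process is stationary and obeys the same dynamics.

**2. We prove lower bounds on each such instance.** Certificates based on conditional moments need $\lambda_D^{-2H}$ samples, and arbitrary certificates need $\lambda_2^{-2H}$. Both bounds allow known dynamics and demonstrations of any length.

**3. We give matching upper bounds.** The cost of conditional moments is the square of the full-history ill-posedness, provided this grows at most exponentially. When the slowest mode is visible in the residuals, an independence test, `TranquIL`, attains the optimal $\lambda_2^{-2H}$. The ratio of the two exponents can be arbitrarily large.

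## 2. Related Work

**Causal Imitation Learning.** Shao et al. (2025) extend the method of Swamy et al. (2022) to history instruments. They assume a known upper bound on the persistence and show that ill-posedness is monotone in it. Zeng et al. (2025) search for valid instruments under long confounding. To our knowledge, the optimal dependence of sample complexity on the persistence bound has not been determined before.

**Instrumental Variable Regression.** Hansen (1985) derives efficiency bounds for time-series moment restrictions at a fixed lag. Chen and Reiss (2011) prove minimax bounds for independent samples with prescribed ill-posedness. It is known that an independent instrument can identify more than a mean-independent one (Dunker et al., 2014; Torgovitsky, 2015; Loh, 2023), and Proposition 5.3 is in that spirit.

`TranquIL` combines two existing ideas: minimum distance from independence (Brown and Wegkamp, 2002) and test inversion (Anderson and Rubin, 1949). The need to abstain near unidentified models is familiar from Dufour (1997). Our contribution is to find the exponents and prove them optimal.

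**Finitely Dependent Processes.** Holroyd and Liggett (2016) construct stationary finitely dependent colorings of $\mathbb Z$. They deduce that every non-lattice shift of finite type supports some stationary finitely dependent process. We use their coloring to approximate a *prescribed* Markov chain by such a process, at the optimal exponential rate.

## 3. A Brief Review of Past States as Instruments

States lie in a standard Borel space and follow known dynamics $s_{t+1}=f(s_t,a_t)$. Actions are scalars with $|a_t|\le B$. Policies are $\pi_\theta(s)=\theta^\top\psi(s)$, where $\theta\in\mathbb R^D$, $|\theta|\le B$, $|\psi|\le1$ and $D\ge2$.

A *model* consists of a parameter $\theta$ and a stationary process $(s_t,a_t)_{t\in\mathbb Z}$ obeying these constraints. Its noise is $e_t=a_t-\pi_\theta(s_t)$. The history $\mathcal H_t=\sigma(s_j,a_j:j\le t)$ determines $s_{t+1}$. We compare two classes of models:

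$$
\begin{aligned}
\mathcal M^{\rm mean}_H:&\quad \mathbb E[e_{t+H+1}\mid\mathcal H_t]=0,\\
\mathcal M^{\rm ind}_H:&\quad \mathbb E[e_t]=0\ \text{ and }\ (e_j)_{j>t+H}\text{ is independent of }\mathcal H_t.
\end{aligned}
$$

The second class expresses that the noise persists for at most $H$ steps. The first keeps only the resulting conditional moment restriction (CMR), on which `DoubIL`, `ResiduIL` and the method of Shao et al. are based. Its ill-posedness is

$$
\kappa_H=\sup_{v\ne0}\frac{\|\pi_v(s_{H+1})\|_2}{\|\mathbb E[\pi_v(s_{H+1})\mid\mathcal H_0]\|_2}.
$$

Conditioning only on $s_1$ gives the constant of Swamy et al., which is at least $\kappa_H$.

Both classes can contain models whose expert is unidentified, so we allow learners to abstain. Fix $\varepsilon>0$. A learner sees $n$ independent windows of $T$ steps and either returns some $\hat\theta$ or abstains.

- It is *sound* for a class if, on every model in the class, it returns an estimate with $|\hat\theta-\theta|>\varepsilon$ with probability at most $0.1$.
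- It *succeeds* on a model if it returns an estimate with $|\hat\theta-\theta|\le\varepsilon$ with probability at least $0.9$.

For a fixed instance, $N_{\rm mean}(H)$ is the least $nT$ at which some learner that is sound for $\mathcal M^{\rm mean}_H$ succeeds. We define $N_{\rm ind}(H)$ in the same way. Thus $N_{\rm mean}$ limits every accuracy certificate whose validity rests on the CMR alone, and $N_{\rm ind}\le N_{\rm mean}$.

Constants may depend on the instance, on $\varepsilon$ and on a chosen rate $\lambda$, but never on $H$, $n$ or $T$. We write $X\doteq Y$ if $H^{-C}\le X/Y\le H^C$ for all large $H$.

## 4. The Modes of a Confounded Demonstration

Our instances use the noise of Swamy et al.:

$$
a_t=\pi_{\theta_E}(s_t)+e_t,\qquad e_t=u_t+\dots+u_{t-m}.
$$

The $u_t$ are i.i.d., bounded and centered. The process $(s_t,u_t)$ is stationary, and $(u_j)_{j>t}$ is independent of $(s_j,u_j)_{j\le t}$. The true memory $m$ is fixed, and the instance belongs to both classes whenever $H\ge m$.

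The variables $Z_t=(s_t,u_{t-m},\dots,u_t)$ form a Markov chain. Let $\mu$ be its stationary law and $P$ its transition operator on $L^2(\mu)$. We regard $e$ and $\pi_v$ as functions of $Z$. An instance is *regular* if:

1. For some $\ell_0$, the kernel of $P^{\ell_0}$ has a $\mu$-density lying between two positive constants.
2. The features are linearly independent in $L^2(\mu)$.
3. $|\theta_E|+3\varepsilon\le B$.

Condition 1 is the two-sided Doeblin condition. Every finite irreducible aperiodic chain satisfies it. It implies that the nonzero spectrum of $P$ consists of isolated eigenvalues of finite multiplicity. List their moduli with multiplicity as $1=\lambda_1>\lambda_2\ge\cdots$, padding with zeros.

For $\lambda\in(0,1)$, let $F_\lambda$ be the spectral projector onto the eigenvalues of modulus greater than $\lambda$. Define

$$
\lambda_{\rm IV}=\inf\{\lambda\in(0,1):F_\lambda\pi_v=0\text{ for some }v\ne0\}.
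$$

For $\lambda\ge\lambda_D$ the rank of $F_\lambda$ is less than $D$. Hence $\lambda_{\rm IV}\le\lambda_D$.

Our main construction turns exponentially weak dependence into an exact absence of dependence. All proofs are in Appendix A.

**Theorem 4.1.** *Let $Z$ be a stationary Markov chain on a standard Borel space satisfying Condition 1, and let $\lambda\in(0,1)$. For all large $H$ there is a stationary process $Z'$ with the following properties.*

1. *$(Z'_t,Z'_{t+1})$ has the law of $(Z_t,Z_{t+1})$.*
2. *$\mathrm{KL}(Z_{1:T}\,\|\,Z'_{1:T})\le TH^C\lambda^{2H}$ for every $T$.*
3. *$\mathbb E[r(Z'_{t+H+1})\mid Z'_{\le t}]=0$ for every bounded $r$ with $F_\lambda r=0$.*
4. *If $\lambda\ge\lambda_2$, then $Z'$ is $H$-dependent: $Z'_{\le t}$ and $Z'_{>t+H}$ are independent.*

At $\lambda=\lambda_2>0$ the exponential rate is optimal. Indeed, an eigenfunction $h$ for an eigenvalue of modulus $\lambda_2$ is bounded and centered, and $|\mathbb E[\bar h(Z_0)h(Z_{H+1})]|=\lambda_2^{H+1}\|h\|_2^2$. This expectation vanishes for any $H$-dependent process with marginal $\mu$. Pinsker's inequality therefore forces a divergence of at least $c\lambda_2^{2H}$ on $H+2$ steps.

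## 5. Can We Beat $\kappa$?: The Cost of a Certificate

### 5.1. From Deleted Modes to Lower Bounds

Once the fast modes are deleted, two different experts explain the demonstrations equally well. A sound learner cannot succeed until it can tell the real process from the modified one.

**Theorem 5.1.** *Fix a regular instance and $\lambda\in(0,1)$. For all large $H$:*

*(a) If $\lambda\ge\lambda_{\rm IV}$, and in particular if $\lambda\ge\lambda_D$, then $N_{\rm mean}(H)\ge H^{-C}\lambda^{-2H}$.*

*(b) If $\lambda\ge\lambda_2$, then $N_{\rm ind}(H)\ge H^{-C}\lambda^{-2H}$.*

The learner knows $f$, so access to a simulator does not affect these bounds.

### 5.2. With Independence: `TranquIL`

Index each window by $-k,\dots,H+1$. Let $\Phi$ be a finite set of instruments, each a function of $(s_t,a_t)_{-k\le t\le0}$ bounded by one. For a family $\mathcal G$ of test functions, set

$$
r(\theta)=a_{H+1}-\pi_\theta(s_{H+1}),\qquad
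\mathcal L(\theta)=\max\Big\{|\mathbb E\, r(\theta)|,\ \sup_{\phi\in\Phi,\,g\in\mathcal G}\big|\mathrm{Cov}(\phi,g(r(\theta)))\big|\Big\}.
$$

The CMR version takes $\mathcal G=\{x\mapsto x\}$. The independence version takes $\mathcal G=\{x\mapsto\exp(\omega x):|\omega|\le1\}$.

> **Algorithm 1: `TranquIL`**
>
> **Input:** $n\ge2$ windows, instruments $\Phi$, tests $\mathcal G$.
>
> 1. Compute $\widehat{\mathcal L}$ by replacing expectations with averages over windows.
> 2. Set $\tau_n=C_0\sqrt{\log n/n}$, for a large enough $C_0=C_0(B,D,|\Phi|)$.
> 3. Form $\mathcal C=\{|\theta|\le B:\widehat{\mathcal L}(\theta)\le\tau_n\}$.
> 4. If $\mathcal C$ is nonempty with diameter at most $\varepsilon$, return a member. Otherwise abstain.

Let $F_*$ be the spectral projector onto the eigenvalues of modulus $\lambda_2$. We say that *the slowest mode is visible* if $\lambda_2>0$ and, for each $v\ne0$ with $\mu(\pi_v)=0$,

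$$
F_*\big[\exp(\omega(e+\pi_v))\big]\ne0\quad\text{for some }|\omega|\le1 .
$$

The slow mode must affect the distribution of a wrong policy's residual, but it need not affect the mean.

**Theorem 5.2.** *For every $\Phi$, the CMR version of Algorithm 1 is sound for $\mathcal M_H^{\rm mean}$ and the independence version is sound for $\mathcal M_H^{\rm ind}$. On a regular instance:*

*(a) If $\lambda_{\rm IV}>0$, then $N_{\rm mean}(H)\doteq\lambda_{\rm IV}^{-2H}\doteq\kappa_H^2$.*

*(b) If the slowest mode is visible, then $N_{\rm ind}(H)\doteq\lambda_2^{-2H}$.*

*The corresponding version attains each rate with a set $\Phi$ that depends on the instance but not on $H$. If $\lambda_{\rm IV}=0$, both $N_{\rm mean}(H)$ and $\kappa_H$ grow faster than any exponential.*

In particular, under visibility and with $\lambda_D>0$,

$$
N_{\rm ind}(H)\le H^C\kappa_H^{\,2\log\lambda_2/\log\lambda_D}.
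$$

The power of $\kappa_H$ is below $2$ whenever $\lambda_D<\lambda_2$.

### 5.3. When Is the Slow Mode Visible?

Visibility depends only on the chain and the features. It is typical in two settings.

**Proposition 5.3.** *Consider a regular instance.*

*(a) Suppose there are $D$ states with indicator features, and $m=0$. Outside a Lebesgue-null set of state transition matrices, the slowest mode is visible and $\lambda_{\rm IV}=\lambda_D>0$.*

*(b) Suppose $Z$ takes finitely many values, $m$ is arbitrary, and $\lambda_2>0$. Let $w$ be a left eigenvector for an eigenvalue of modulus $\lambda_2$. Call a state $s$ charged if $w\{z:s(z)=s,\ e(z)=x\}\ne0$ for some $x$. If more than $2D$ states are charged, then for this chain the slowest mode is visible for Lebesgue-almost every feature map.*

## 6. Examples

### 6.1. A Sticky Brake

Take states $\{0,1,2\}$ with indicator features and any expert satisfying Condition 3, with $B$ large enough to bound the actions. Let $e_t=u_t+u_{t-1}$, where $u_t$ is uniform on $[-\frac12,\frac12]$. Fix $\alpha\in(0,1)$ and put $\beta=(1+\alpha)/2$.

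The dynamics respond to the deviation $e_t=a_t-\pi_{\theta_E}(s_t)$. With $\xi_t=e_t\bmod1$,

$$
s_{t+1}=\begin{cases}
0&\text{if }\xi_t\ge\beta,\text{ or if }s_t=0\text{ and }\xi_t<\alpha,\\
1&\text{otherwise, if }e_t>0,\\
2&\text{otherwise.}
\end{cases}
$$

**Proposition 6.1.** *This instance is regular, behavioral cloning is biased on it, and its slowest mode is visible. Moreover, $\lambda_2=\alpha$ and $\lambda_3=\sin(\pi\alpha)/\pi$. Hence*

$$
N_{\rm ind}(H)\doteq\alpha^{-2H},\qquad N_{\rm mean}(H)\ge H^{-C}\Big(\frac{\pi}{\sin\pi\alpha}\Big)^{2H}.
$$

*`TranquIL` attains the first rate with the single instrument $\mathbf 1\{s_1=0\}$.*

For $\alpha=0.9$ and large $H$, we get $N_{\rm ind}\le1.24^H$ and $N_{\rm mean}\ge100^H$. As $\alpha\to1$, the ratio of the exponents diverges. One bit of the past state, used through independence, is exponentially more useful here than the entire history used through the CMR.

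### 6.2. Linear-Gaussian Systems

The gain is not universal. In a linear-Gaussian system, a policy can be changed along one mode without touching the others. This setting lies outside our regular class, and for it we drop the bounds on actions, features and parameters.

**Proposition 6.2.** *Consider a controllable single-input linear system with $\psi(s)=s$, a stabilizing expert, nondegenerate Gaussian $u_t$, and fixed $m$. Let $\beta\ne0$ be any real eigenvalue of the closed-loop matrix. For small enough $\varepsilon$ and all large $H$, $N_{\rm ind}(H)\ge c|\beta|^{-2H}$.*

## 7. Conclusion

On regular instances with $\lambda_{\rm IV}>0$, ill-posedness gives the exact exponential cost of certifying a policy through conditional moments. When the slowest mode is visible, independence lowers this cost to $\lambda_2^{-2H}$, and no sound learner improves the exponent.

Our results concern recovery of the policy from stationary recordings. They do not cover the imitation gap for a particular reward, recordings that begin at an independent reset, or instances whose true memory grows with $H$. When visibility fails, we show only that the optimal rate lies between $\lambda_2^{-2H}$ and $\lambda_{\rm IV}^{-2H}$.

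## References

Anderson, T. W. and Rubin, H. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 1949.

Brown, D. J. and Wegkamp, M. H. Weighted minimum mean-square distance from independence estimation. *Econometrica*, 2002.

Chen, X. and Reiss, M. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

Dufour, J.-M. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 1997.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J., and Mammen, E. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 2014. arXiv:1307.6701.

Hansen, L. P. A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics*, 1985.

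Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Holroyd, A. E. and Liggett, T. M. Finitely dependent coloring. *Forum of Mathematics, Pi*, 2016. arXiv:1403.2448.

Loh, I. Nonparametric identification and estimation with discrete instruments and regressors. *Journal of Econometrics*, 2023.

Shao, D., Kleine Buening, T., and Kwiatkowska, M. Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656, 2025.

Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. Causal imitation learning under temporally correlated noise. *ICML*, 2022. arXiv:2202.01312.

Torgovitsky, A. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.

Zeng, Y. et al. Confounded causal imitation learning with instrumental variables. arXiv:2507.17309, 2025.

## A. Proofs

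### A.1. Spectral Preliminaries

Condition 1 makes $P^{\ell_0}$ Hilbert–Schmidt and a strict contraction on centered functions. The Riesz theory of operators with a compact power then gives the spectrum described in Sec. 4. Each $F_\lambda$ is real, has finite rank, commutes with $P$, and satisfies $F_\lambda1=1$ and $\mu F_\lambda=\mu$. For $\lambda\ge\lambda_2$, it is the mean operator $h\mapsto\mu(h)$.

Write $p_\ell$ for the $\mu$-density of $P^\ell$, for $\ell\ge\ell_0$. Statements about kernels hold almost everywhere. We use four facts.

**(S1)** *For $\ell>2\ell_0$, the operator $P^\ell(I-F_\lambda)$ has a kernel $Q_\ell$ with $\|Q_\ell\|_\infty\le\ell^C\lambda^\ell$. This kernel integrates to zero in each variable.*

On the range of $I-F_\lambda$, finitely many eigenvalues have modulus $\lambda$, and the remaining spectrum lies in a smaller disc. Jordan form gives the bound in operator norm. It transfers to the kernel through

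$$
Q_\ell(y,y')=\big\langle p_{\ell_0}(y,\cdot),\,P^{\ell-2\ell_0}(I-F_\lambda)\,p_{\ell_0}(\cdot,y')\big\rangle .
$$

The integrals vanish because $F_\lambda1=1$ and $\mu F_\lambda=\mu$. Taking $\lambda\ge\lambda_2$ shows that $\|p_\ell-1\|_\infty$ decays exponentially.

**(S2)** *On the spectral subspace for eigenvalues of modulus at least $\lambda>0$, we have $\|P^\ell x\|_2\ge\ell^{-C}\lambda^\ell\|x\|_2$ for $\ell\ge2$.* Apply Jordan form to the inverse of $P$ on this finite-dimensional space.

**(S3)** *On a regular instance, $F_\lambda e=0$.* We have $P^{m+1}e=0$, and $P$ is invertible on the range of $F_\lambda$.

**(S4)** *On a regular instance, $\mathcal H_0$ determines $Z_0$ almost surely.* Since $e_t-e_{t-1}=u_t-u_{t-m-1}$, the history determines $u_t-u_{t-j(m+1)}$ for all $t\le0$ and $j\ge1$. Averaging over $j$ recovers $u_t$ by the law of large numbers.

### A.2. Proof of Theorem 4.1

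We modify the chain on a sparse grid and fill the gaps with its own bridges. A fixed grid would break stationarity, and a randomly shifted one would not be finitely dependent. We therefore begin by building a suitable random grid.

**Step 1: The grid.** *For each power of two $b$, there is a stationary, $3b^2$-dependent random set $\Gamma\subset\mathbb Z$, unbounded in both directions, whose gaps lie in $[b,2b)$.*

By Theorem 1 of Holroyd and Liggett (2016), there is a stationary 2-dependent sequence in $\{1,2,3\}$ whose neighboring entries differ. Its local maxima form a stationary 4-dependent set. Between consecutive maxima, the colors fall for one or two steps and then rise for one or two. So the gaps are $2$, $3$ or $4$.

Set $\Gamma_0=\mathbb Z$. To obtain $\Gamma_{i+1}$, color the points of $\Gamma_i$ in order with an independent copy of this sequence, and keep the local maxima. The coloring is stationary, so the choice of starting index does not matter. Thus $\Gamma_i$ is stationary, with gaps in $[2^i,4^i]$.

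We claim that $\Gamma_i$ is $4^i$-dependent. Suppose this holds for $i$, and delete an interval of $4^{i+1}$ integers. It contains at least four points of $\Gamma_i$. Given $\Gamma_i$, the parts of $\Gamma_{i+1}$ on its two sides are therefore independent. The conditional law of each part depends only on $\Gamma_i$ on the same side. These two parts of $\Gamma_i$ are independent, which proves the claim for $i+1$.

Take $2^i=b$. Cut each gap of $\Gamma_i$ into pieces of length $b$, merging the remainder into the last piece. This rule has radius at most $b^2$, so the resulting set is $3b^2$-dependent.

**Step 2: A signed law on the grid.** Put $\eta=1/H$. By (S1), we can choose a power of two $b=O(\log H)$ with $b>2\ell_0$ and $\|p_\ell-1\|_\infty\le\eta$ for all $\ell\ge b$. Put $L=H-4b$, which exceeds $3b^2$ for large $H$.

Condition on $\Gamma=\{t_j\}$ and attach a variable $y_j$ to each grid point. For $i<j$, write $p_{ij}=p_{t_j-t_i}(y_i,y_j)$, and define $Q_{ij}$ likewise. The kernels $p_\ell-1$ compose as $(p_\ell-1)\circ(p_{\ell'}-1)=p_{\ell+\ell'}-1$, so

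$$
|p_{ij}-1|\le\eta^{\,j-i}.\tag{1}
$$

Call $(i,j)$ *long* if $t_j-t_i\ge L$. Let $A_{ij}=p_{ij}-Q_{ij}$, the kernel of $P^{t_j-t_i}F_\lambda$. Set $k_{ij}=A_{ij}$ for long pairs and $k_{ij}=p_{ij}$ otherwise. Each $k_{ij}$ integrates to one in either variable.

For $S=\{j_1<\dots<j_q\}$, put $W_S=k_{j_1j_2}\cdots k_{j_{q-1}j_q}$, with $W_S=1$ when $|S|\le1$. Let $M_j$ integrate $y_j$ against $\mu$. Put $\Delta_j=I-M_j$ and $\Delta_S=\prod_{j\in S}\Delta_j$. For finite $U$, define

$$
G_U=\sum_{S\subseteq U}\Delta_SW_S.\tag{2}
$$

With $p_{ij}$ in place of every $k_{ij}$, this would be the Hoeffding (1948) decomposition of the chain's density.

Since $M_j\Delta_j=0$, we have $M_jG_U=G_{U\setminus\{j\}}$. So the $G_U$ are consistent signed densities of mass one. Adjacent pairs are not long, so $G_{\{j,j+1\}}=p_{j,j+1}$.

**Step 3: Positivity.** Relabel any run of consecutive grid points as $1,2,\dots$. Write $G_n=G_{\{1,\dots,n\}}$, so that $G_0=G_1=1$. Let

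$$
V_n=\sum_{S\subseteq\{1,\dots,n\},\ n\in S}\Delta_{S\setminus\{n\}}W_S.
$$

Grouping by the second largest element of $S$ gives $V_n=1+\sum_{j<n}\Delta_j[V_jk_{jn}]$. It follows that $M_nV_n=1+\sum_{j<n}\Delta_jV_j=G_{n-1}$. Hence $G_n=G_{n-1}+\Delta_nV_n=V_n$, and

$$
G_n=1+\sum_{j=1}^{n-1}\Delta_j[G_jk_{jn}].\tag{3}
$$

For $n\ge2$, let $R_n=G_n-G_{n-1}p_{n-1,n}$. Then $M_nR_n=0$. We have $M_1[G_1p_{1n}]=1$ and, for $2\le j<n$,

$$
M_j[G_jp_{jn}]=G_{j-1}p_{j-1,n}+M_j[R_j(p_{jn}-1)].
$$

On substituting these identities into (3), the terms $G_jp_{jn}$ telescope. What remains is

$$
R_n=-\sum_{j=2}^{n-1}M_j[R_j(p_{jn}-1)]-\sum_{j:\,(j,n)\text{ long}}\Delta_j[G_jQ_{jn}].\tag{4}
$$

Set $\rho=(1-2\eta)^{-1}$ and $\zeta=8\sum_{\ell\ge L}\rho^\ell\|Q_\ell\|_\infty$. For large $H$, we have $\rho\lambda\le(1+\lambda)/2$, $\rho^L=O(1)$ and $\lambda^{-4b}\le H^C$. By (S1),

$$
\zeta\le H^C\lambda^H\le\eta .
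$$

We prove by induction that

$$
|R_n|\le\zeta G_{n-1}.\tag{5}
$$

Suppose (5) holds below $n$. Then for each $j<n$, the density $G_j$ is positive and $G_j/G_{j-1}\in[1-2\eta,1+2\eta]$. In particular, $G_{j-1}\le\rho^{n-j}G_{n-1}$.

The function $G_{j-1}$ does not depend on $y_j$. By (1), the $j$th term of the first sum in (4) is at most $\zeta\eta^{n-j}G_{j-1}$ in absolute value. The $j$th term of the second is at most $4G_{j-1}\|Q_{t_n-t_j}\|_\infty$. The lags $t_n-t_j$ are distinct, and each is at least $n-j$. Therefore

$$
\frac{|R_n|}{G_{n-1}}\le\zeta\sum_{i\ge1}(\rho\eta)^i+4\sum_{\ell\ge L}\rho^\ell\|Q_\ell\|_\infty\le\frac\zeta2+\frac\zeta2 .
$$

This proves (5). All $G_n$, and hence their marginals $G_U$, are probability densities.

**Step 4: The process and its divergence.** Given $\Gamma$, Kolmogorov's extension theorem provides a sequence $(Y_j)$ with densities (2). Set $Z'_{t_j}=Y_j$. Fill the gaps independently, each with the original chain conditioned on its two endpoints. The construction commutes with shifts of $\Gamma$, so $Z'$ is stationary. Each block from $t_j$ to $t_{j+1}$ has its original law, which proves Property 1.

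The window $[1,T]$ is covered by at most $T$ blocks. On their endpoints, the ratio of the new density to the original is $\prod_j(1+h_j)$, where

$$
h_j=\frac{R_j}{G_{j-1}p_{j-1,j}}.
$$

By (5), $|h_j|\le2\zeta\le\frac12$. Since $M_jR_j=0$, each $h_j$ has mean zero under the original chain. The inequality $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$ bounds the divergence on the grid by $4T\zeta^2$.

The same bridges, applied to the original grid values, reproduce the original chain for every $\Gamma$. Data processing and convexity now give Property 2.

**Step 5: Dependence across a gap.** Fix $t$. Let $t_i$ be the first grid point at or after $t$, and let $t_j$ be the last at or before $t+H+1$. Then $t_j-t_i\ge L$. Given $\Gamma$, the past $Z'_{\le t}$ is generated from $Y_{\le i}$, and the future $Z'_{>t+H}$ is generated from $Y_{\ge j}$. They use disjoint sets of bridges.

Let $U$ be a finite set of indices at most $i$, and $U'$ a finite set of indices at least $j$. For nonempty $S\subseteq U$ and $S'\subseteq U'$,

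$$
W_{S\cup S'}=W_S\,A_{\max S,\min S'}\,W_{S'} .
$$

If $\lambda\ge\lambda_2$, then $A\equiv1$, and (2) factors as $G_{U\cup U'}=G_UG_{U'}$. So the past and future are independent given $\Gamma$. Their conditional laws depend only on $\Gamma\cap(-\infty,t+2b]$ and $\Gamma\cap[t+H+1-2b,\infty)$, respectively. These sets are independent because $L>3b^2$. This proves Property 4.

For general $\lambda$, take $U'=\{j,j+1\}$. Fix a nonempty $S\subseteq U$ with maximum $x$, and let $X=A_{xj}p_{j,j+1}$. Then $M_{j+1}X=A_{xj}$, $M_jX=A_{x,j+1}$ and $M_jM_{j+1}X=1$. Consequently,

$$
\sum_{S'\subseteq U'}\Delta_{S'}W_{S\cup S'}=W_S\,(M_j+\Delta_j)(M_{j+1}+\Delta_{j+1})X=W_SX .
$$

Applying $\Delta_S$ and summing over $S$, including the empty set, gives

$$
G_{U\cup U'}=\Big(1+\sum_{\emptyset\ne S\subseteq U}\Delta_S[W_SA_{\max S,j}]\Big)p_{j,j+1}.\tag{6}
$$

Thus, given $\Gamma$, $Y_U$ and $Y_j$, the block starting at $t_j$ evolves as the original chain. The conditional mean of $r(Z'_{t+H+1})$ is $P^qr(Y_j)$, where $q=t+H+1-t_j$.

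If $F_\lambda r=0$, then $\mu(P^qr)=0$ and $P^\ell F_\lambda P^qr=0$ for all $\ell$. So $P^qr(y_j)$ integrates to zero against each term in the parentheses of (6). We conclude that $\mathbb E[r(Z'_{t+H+1})\mid\Gamma,Y_U]=0$. Letting $U$ increase to all indices at most $i$ proves Property 3. ∎

### A.3. Proof of Theorem 5.1

The kernels of the projectors $F_\lambda$ increase with $\lambda$, and $F_\lambda$ is constant on some interval $[\lambda,\lambda+\delta)$. So for each $\lambda\in(0,1)$ with $\lambda\ge\lambda_{\rm IV}$, there is a $v$ with $|v|=3\varepsilon$ and $F_\lambda\pi_v=0$. This covers case (b) as well, since $\lambda_2\ge\lambda_{\rm IV}$.

Take $Z'$ from Theorem 4.1. Define an alternative model with parameter $\theta'=\theta_E-v$, states read from $Z'$, and actions

$$
a'_t=\pi_{\theta_E}(s'_t)+e(Z'_t).
$$

By Property 1, it obeys the dynamics and the action bound. Its noise is $r(Z'_t)$, where $r=e+\pi_v$. By (S3), $F_\lambda r=0$, so Property 3 places the model in $\mathcal M_H^{\rm mean}$. If $\lambda\ge\lambda_2$, Property 4 places it in $\mathcal M_H^{\rm ind}$.

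Consider the event that the learner returns an estimate within $\varepsilon$ of $\theta_E$. Success gives it probability at least $0.9$ on the instance. Soundness gives it probability at most $0.1$ on the alternative. By Pinsker's inequality, the divergence between the two datasets exceeds one. By Property 2, it is at most $nTH^C\lambda^{2H}$. ∎

### A.4. Proof of Theorem 5.2

**Soundness.** The variables $r(\theta)$, $\phi$, $g(r(\theta))$ and $\phi g(r(\theta))$ are bounded and Lipschitz in $(\theta,\omega)$, with constants depending only on $B$. Hoeffding's inequality on a $1/n$-net shows that, on every model,

$$
\sup_\theta|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\tau_n
$$

with probability at least $0.9$. In the relevant class, the true parameter has $\mathcal L=0$. On this event it lies in $\mathcal C$, so any returned estimate is within $\varepsilon$ of it. The same event gives success on the instance if

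$$
\inf_{|\theta-\theta_E|\ge\varepsilon/2}\mathcal L(\theta)>2\tau_n.\tag{7}
$$

**Choice of instruments.** Put $\lambda=\lambda_{\rm IV}$ in case (a) and $\lambda=\lambda_2$ in case (b). Choose $\lambda'\in(0,\lambda)$ so that no eigenvalue has modulus in $[\lambda',\lambda)$. Let $\tilde Fh=F_{\lambda'}h-\mu(h)$. In case (b), $\tilde F=F_*$.

By (S4), each nonzero $x$ in the range of $\tilde F$ satisfies $\mathbb E[\phi\,x(Z_0)]\ne0$ for some bounded function $\phi$ of a finite past window. The range is finite-dimensional, so some finite $\Phi$ satisfies

$$
\max_{\phi\in\Phi}|\mathbb E[\phi\,x(Z_0)]|\ge c\|x\|_2\quad\text{on the range of }\tilde F.\tag{8}
$$

**Size of the signal.** For $v=\theta_E-\theta$, we have $r(\theta)=(e+\pi_v)(Z_{H+1})$. The function

$$
\sigma(v)=\max\Big\{|\mu(\pi_v)|,\ \sup_{g\in\mathcal G}\|\tilde F[g(e+\pi_v)]\|_2\Big\}
$$

is continuous. It is positive for $v\ne0$: in case (a) by (S3) and $\lambda'<\lambda_{\rm IV}$, and in case (b) by visibility. So it is bounded below by a positive constant on $\varepsilon/2\le|v|\le2B$.

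For $h=g(e+\pi_v)$, the Markov property and (S1) give

$$
\mathrm{Cov}(\phi,h(Z_{H+1}))=\mathbb E\big[\phi\,(P^{H+1}\tilde Fh)(Z_0)\big]+O\big(H^C(\lambda')^H\big),
$$

uniformly in $v$ and $g$. If the first term attains the maximum in $\sigma(v)$, then $\mathcal L(\theta)$ is at least a constant. Otherwise, (8) and (S2) give $\mathcal L(\theta)\ge H^{-C}\lambda^H$ for large $H$.

Hence (7) holds with $n=\lceil H^{C'}\lambda^{-2H}\rceil$ and $T=H+k+2$. Theorem 5.1 supplies the matching lower bounds.

**Ill-posedness.** By (S4), the denominator in $\kappa_H$ is $\|P^{H+1}\pi_v\|_2$. By Condition 2, the numerator is comparable to $|v|$.

For any $\lambda\in(0,1)$ with $\lambda\ge\lambda_{\rm IV}$, choose $v\ne0$ with $F_\lambda\pi_v=0$. Then (S1) gives $\kappa_H\ge H^{-C}\lambda^{-H}$. Together with Theorem 5.1(a), this settles the case $\lambda_{\rm IV}=0$.

If $\lambda=\lambda_{\rm IV}>0$, the map $v\mapsto F_{\lambda'}\pi_v$ is injective. By (S2),

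$$
\|P^{H+1}\pi_v\|_2\ge c\|P^{H+1}F_{\lambda'}\pi_v\|_2\ge H^{-C}\lambda^H|v|.
$$

Therefore $\kappa_H\doteq\lambda_{\rm IV}^{-H}$. ∎

### A.5. Proof of Proposition 5.3

Let $w$ be a bounded left eigenfunctional of $P$ for an eigenvalue of modulus $\lambda_2$, viewed as a complex measure. Then $wF_*=w$. If $v$ violates visibility, the Laplace transform of the image of $w$ under $e+\pi_v$ vanishes on $[-1,1]$. This image has compact support, so

$$
\text{the image of $w$ under $e+\pi_v$ is zero.}\tag{9}
$$

**(a)** Let $\mathsf P$ be the state transition matrix. Almost every such matrix is invertible. Its nonzero eigenvalues are those of $P$, because the two operators are the products, in opposite orders, of averaging over $u$ and composing with the next-state map. Also, $P^{\ell+1}\pi_v(Z_0)=(\mathsf P^\ell v)(s_1)$. So $F_\lambda\pi_v=0$ has a nonzero solution exactly when $\lambda\ge\lambda_D$, and $\lambda_{\rm IV}=\lambda_D>0$.

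Fix a nonempty proper set of states $I$, and consider

$$
\det[\mathbf 1,\mathbf 1_I,\mathsf P\mathbf 1_I,\dots,\mathsf P^{D-2}\mathbf 1_I].
$$

This is a polynomial on the affine space $\{\mathsf P\mathbf 1=\mathbf 1\}$. It is not identically zero, since some linear map on $\mathbb R^D/\langle\mathbf 1\rangle$ has $\mathbf 1_I$ as a cyclic vector. Stochastic matrices have nonempty interior in this affine space. So for almost every $\mathsf P$, all these determinants are nonzero.

Let $w_0$ be a left eigenvector of such a $\mathsf P$ for an eigenvalue of modulus $\lambda_2$. It annihilates $\mathbf 1$, so it cannot annihilate any $\mathbf 1_I$. Apply (9) to $w=w_0\otimes\mathrm{Law}(u)$. This gives $\sum_sw_0(s)\exp(\omega v_s)\equiv0$, so $w_0$ sums to zero on each level set of $v$. Hence $v$ is constant, and $\mu(\pi_v)=0$ forces $v=0$.

**(b)** Suppose $v\ne0$ violates visibility. By (9), each charged state $s$ has a charged partner $s'\ne s$ with

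$$
v^\top(\psi(s)-\psi(s'))=x'-x,
$$

where $x$ and $x'$ lie in the finite support of $e$. These pairs form a graph on more than $2D$ vertices, none of them isolated. It therefore contains a forest with $D+1$ edges.

Fix such a forest and its right-hand sides. The linear map from $\psi$ to the $D+1$ edge differences is surjective. For almost every $\psi$, the first $D$ equations determine $v$. If that $v$ is nonzero, the last equation holds only on a null set. There are finitely many forests and right-hand sides, which completes the proof. ∎

### A.6. Proof of Proposition 6.1

Let $x_t=\mathbf 1\{s_t=0\}$. The next state depends on $s_t$ only through $x_t$, and

$$
x_{t+1}=\mathbf 1\{\xi_t\ge\beta\}+x_t\mathbf 1\{\xi_t<\alpha\}.
$$

For each $k$, the variables $\xi_{-k},\dots,\xi_0,u_0$ are independent and uniform modulo one. So there is a stationary solution in which $x_1$ is a function of $(\xi_t)_{t\le0}$, is independent of $u_0$, and has mean $\frac12$.

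**Regularity.** Given $Z_0,u_2,u_3,u_4$, the variable $\xi_2$ is uniform. Each value of $x_3$ thus has conditional probability at least $(1-\alpha)/2$. Since $Z_4$ is a function of $(x_3,u_2,u_3,u_4)$, the laws $P^4(z,\cdot)$ are within a constant factor of one another, and hence of $\mu$. All three states have positive probability, which gives Condition 2.

**Bias.** The state $s_2$ is a function of $x_1$ and $u_0+u_1$, and $x_1,u_0,u_1$ are independent. By symmetry,

$$
\mathbb E[e_2\mid s_2=1]=\mathbb E[u_1\mid s_2=1]=\tfrac12\mathbb E[e_1\mid s_2=1]>0 .
$$

**Spectrum.** For $I\subseteq[0,1)$, define

$$
(K_Ih)(u)=\int_{-1/2}^{1/2}\mathbf 1\{(u+u')\bmod1\in I\}\,h(u')\,du'.
$$

The range of $P^2$ lies in the invariant subspace of functions $h_0(u_0)+x_1h_1(u_0)$. On this subspace, $P$ acts by

$$
(h_0,h_1)\mapsto\Big(\textstyle\int h_0+K_{[\beta,1)}h_1,\ K_{[0,\alpha)}h_1\Big).
$$

This map is triangular, so its nonzero eigenvalues are $1$ and those of $K_{[0,\alpha)}$.

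The operator $K_{[0,\alpha)}$ sends $\exp(2\pi iku)$ to $c_k\exp(-2\pi iku)$, where $c_k=\int_0^\alpha\exp(2\pi ik\xi)\,d\xi$. Its eigenvalues are therefore $\alpha$ and $\pm|\sin(\pi k\alpha)|/(\pi k)$ for $k\ge1$. Since $|\sin(k\pi\alpha)|\le k\sin(\pi\alpha)<k\pi\alpha$, we obtain the stated $\lambda_2$ and $\lambda_3$. The eigenfunction for $\alpha$ is $x_1-\frac12$, so $\Phi=\{x_1\}$ satisfies (8).

**Visibility.** When $P^2h=h_0+x_1h_1$, define $w(h)=\int h_1$. Then $wP=\alpha w$. This functional compares the means of $h(Z_2)$ for two copies of the system, started from $x_1=1$ and $x_1=0$ and driven by the same noise.

The copies differ at time $2$ only if $\xi_1<\alpha$. In that case the first is in state $0$. The second is in state $s^*$, where $s^*=1$ if $e_1>0$ and $s^*=2$ otherwise. Hence

$$
w\big(\exp(\omega(e+\pi_v))\big)=\mathbb E[\exp(\omega u_2)]\;\mathbb E\Big[\mathbf 1\{\xi_1<\alpha\}\big(\exp(\omega(u_1+v_0))-\exp(\omega(u_1+v_{s^*}))\big)\Big].
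$$

Suppose this vanishes for all $|\omega|\le1$. Then $u_1+v_0$ and $u_1+v_{s^*}$ have the same law given $\xi_1<\alpha$.

For every $u_1\in(-\frac12,\frac12)$, the event $0<e_1<\alpha$ has positive conditional probability. So $u_1$ has full support given $\xi_1<\alpha$ and $s^*=1$. Comparing supports gives $v_1=v_0$. The event $\{\xi_1<\alpha,\ s^*=2\}$ also has positive probability, so comparing means gives $v_2=v_0$. Finally, $\mu(\pi_v)=0$ forces $v=0$.

The sample bounds follow from Theorems 5.1(a) and 5.2(b). ∎

### A.7. Proof of Proposition 6.2

Let $\mathsf L$ be the lag operator. In controllable canonical form, $(s_t,a_t)$ is a fixed linear function of $(x_{t-D},\dots,x_t)$ for a scalar process $x$. Under policy $\theta$, this process satisfies $\chi_\theta(\mathsf L)x=e$. Here $\chi_\theta(z)=\prod_i(1-\beta_iz)$, and the $\beta_i$ are the closed-loop eigenvalues.

For small $\varepsilon$, choose $\theta'$ at distance $3\varepsilon$ from $\theta_E$ that moves the eigenvalue $\beta$ to some $\beta'\in(-1,1)$ and fixes the others. Let

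$$
\gamma(z)=\frac{1-\beta'z}{1-\beta z},
$$

and let $\gamma_H$ be its Taylor polynomial of degree $H-m$.

Drive the policy $\theta'$ with $e'=\gamma_H(\mathsf L)e$. This noise is a moving average of $u$ of order at most $H$, and the closed loop is stable. So the stationary model lies in $\mathcal M_H^{\rm ind}$.

Its scalar process is $x'=(\gamma_H/\gamma)(\mathsf L)x$. On the unit circle, $\gamma_H/\gamma=1+O(|\beta|^H)$ uniformly. The spectral densities of $x$ and $x'$ thus agree up to a factor $1\pm O(|\beta|^H)$. The same holds, in the semidefinite order, for the covariance matrices of any $T+D$ consecutive values.

The Gaussian divergence formula gives a divergence of $O(T|\beta|^{2H})$ per window. The testing argument of A.3 completes the proof. ∎
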